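# Tight Iteration Bounds for Fixed-Step Restarted PDHG on Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The PDOT algorithm of Lu and Yang solves $m\times n$ optimal transport problems by restarted PDHG. We determine how far its guarantees can be improved. Let $N=m+n$, and let the data be multiples of $\Delta$ bounded by $H$. With the standard fixed step-size, restarts on the normalized duality gap, and an initial point of norm at most $H\sqrt N$, the worst-case number of iterations needed to come within distance $\epsilon H\sqrt N$ of the optimal set is
$$\Theta\big(N^{1.5}(H/\Delta+\log\tfrac1\epsilon)\big).$$
The upper bound holds for all $m,n$ and replaces a previous factor $N^3$. The lower bound holds for large even $m=n$, large $H/\Delta$ and small $\epsilon$.

Both terms are necessary for wider classes of methods. A single instance forces the first term for all fixed stable step-sizes, under any restart, averaging or Halpern scheme started at zero. The second term is a local lower bound, for $e^{-n^{1/4}}\le\epsilon\le1/4$, for projection methods with preset coefficients, including PDHG with arbitrary step-size schedules and momentum. Its proof rests on a density theorem for Laplacian eigenvalues. Finally, a $2\times2$ example shows that with the KKT restart rule analyzed for PDOT, the local rate can depend on the data.

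## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. Given probability vectors $f\in\mathbb R^m$, $g\in\mathbb R^n$ and a cost matrix $C\ge0$, it is the linear program
$$\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1_n=f,\quad X^\top\mathbf 1_m=g.\tag{1}$$

Lu and Yang [10] solve (1) by the restarted primal-dual hybrid gradient method (PDHG), whose iterations cost $O(mn)$ operations and parallelize well. Write $N=m+n$. They state a data-independent local complexity $\widetilde O(N^{1.5}\log\frac1\epsilon)$. For rational data they bound the length of every restart period by $O(N^3H/\Delta)$, where $H$ is the largest data entry and $\Delta$ is the precision. (Their summary bound is printed with $N^{3.5}\Delta$. We compare with the bound in their theorem.) No lower bound accompanies either estimate, so we ask:

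*Which powers of $N$ and of $H/\Delta$ are inherent in this approach to optimal transport?*

The following table gives the answer.

| | Earlier upper bound | This paper |
|---|---|---|
| OT, global term | $\widetilde O(N^3H/\Delta)$ [10] | $\Theta(N^{1.5}H/\Delta)$ |
| OT, local term | $\widetilde O(N^{1.5}\log\frac1\epsilon)$ [10, 8] | $\Theta(N^{1.5}\log\frac1\epsilon)$ |
| Totally unimodular LP with $N$ rows, global term | $\widetilde O(N^{2.5}H/\eta)$ [6] | $\Theta(N^2H/\eta)$ |

*Table 1. Worst-case iterations of restarted PDHG with a fixed step-size $\eta$. The last column uses restarts on the normalized duality gap.*

Our contributions are the following.

- We prove the upper bounds through an error bound that treats complementarity and infeasibility separately (Section 3). They involve no non-degeneracy parameter.
- We show that no preset schedule of step-sizes, momentum or restarts improves the local exponent $1.5$ (Section 4.1). This lower bound exceeds the dimension of the linear system being solved, so the usual Krylov constructions cannot give it.
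- We construct one instance on which every fixed stable pair of step-sizes needs $\Omega(N^{1.5}H/\Delta)$ iterations from zero, however the iterates are averaged or restarted (Section 4.2).
- For the KKT restart rule of [10], we reduce the bound on restart periods to $O(N^{1.5}H/\Delta)$. We also show that the data-independent local bound stated for this rule fails for some admissible parameters (Section 5).

As in [10], accuracy means distance to the primal-dual optimal set. Our lower bounds do not cover the adaptive step-sizes and primal weights of the PDOT software.

### 1.1 Related literature

**Complexity of restarted PDHG.** Applegate, Hinder, Lu and Lubin [1] introduced restarts on the normalized duality gap. Hinder [6] analyzed them on totally unimodular LPs and observed linear growth in $H$ numerically. The global bound of [10] builds on his analysis. Xiong and Freund [18] and Xiong [17] give instance-dependent bounds. Liu, Lu and Ge [8] recently proved finite identification for PDHG without non-degeneracy and deduced local upper bounds for OT. Cole, Hertrich, Tao and Végh [4] obtain logarithmic dependence on the data with a different first-order algorithm that fixes variables. Our error bound uses conformal circuit decompositions, as their proximity arguments do.

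**Slow phases.** Lu and Yang [9] attribute slow initial convergence to near-degeneracy. Kang and Yang [7] certify slow regions using fixed points of nearby problems. Section 4.2 uses this mechanism. What is new there is the sharp dependence on the dimension, from the origin and for all fixed step-sizes at once.

**Lower bounds by polynomials.** The oracle lower bounds of [1, 15] need a dimension at least of the order of the number of iterations. Arjevani and Shamir [2] avoid this restriction for oblivious methods by letting an eigenvalue range over an interval, and we follow their strategy. In OT the constraint matrix is fixed and only finitely many eigenvalues occur, so the work is to show that they are dense enough. The idea of tuning an eigenvalue with a greedily built caterpillar is due to Shearer [16], who studied the adjacency spectral radius.

### 1.2 Notation

Let $\|\cdot\|$ be the Euclidean or spectral norm, $\mathcal Z^*$ the primal-dual optimal set, and $\mathrm{dist}(z)$ the Euclidean distance from $z$ to $\mathcal Z^*$. Matrices are identified with their vectorizations. The precision $\Delta$ of rational data is the largest number of which all entries are integer multiples. A subscript, as in $O_\beta$, indicates what the constant may depend on.

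## 2 Preliminary

Write (1) as $\min\{c^\top x:Ax=b,\ x\ge0\}$, where $Ax=(X\mathbf 1,X^\top\mathbf 1)$ and $b=(f,g)$. The matrix $A$ has $N$ rows, is totally unimodular, and satisfies $\|A\|=\sqrt N$. For $z=(x,y)$, let $s=c-A^\top y$ and $\mathcal L(x,y)=c^\top x-y^\top Ax+b^\top y$. One PDHG iteration with step-sizes $\eta,\sigma>0$ is the map $Tz=(x^+,y^+)$,
$$x^+=[x-\eta s]^+,\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).$$
This map commutes with a common scaling of $z$, $b$ and $c$. **All proofs therefore use integer data, that is, $\Delta=1$.** An integer example becomes an instance of (1) after division by its total mass.

Restarted PDHG starts from $z^{0,0}$ with $x^{0,0}\ge0$. In period $t$ it computes $\bar z^{t,k}=\frac1k\sum_{j=1}^kT^jz^{t,0}$. At the first $k=\tau^t$ satisfying a restart condition, it sets $z^{t+1,0}=\bar z^{t,k}$. Its outputs are the restart points $z^{t,0}$.

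For $x\ge0$ and $r>0$, the normalized duality gap is
$$\rho_r(z)=\frac1r\max_{\hat x\ge0,\ \|\hat z-z\|\le r}\big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\big\}=\min_{w\ge0}\Big\{\|(Ax-b,\,s-w)\|+\frac{w^\top x}r\Big\}.\tag{2}$$
The second form follows by dualizing the constraint $\hat x\ge0$.

Fix $\beta\in(0,1)$. The *gap restart* of [1, 6] takes $\tau^0=1$ and, for $t\ge1$, uses the condition
$$\rho_{\|\bar z^{t,k}-z^{t,0}\|}(\bar z^{t,k})\le\beta\,\rho_{\|z^{t,0}-z^{t-1,0}\|}(z^{t,0}).$$
If a radius or a gap vanishes, the point is optimal and the method stops.

**Lemma 1** ([5], [3, Theorem 1]). *Let $\eta\sigma\|A\|^2\le1$, and define the seminorm $\|z\|_P^2=\|x\|^2/\eta+\|y\|^2/\sigma+2y^\top Ax$. Then $T$ and $2T-I$ fix every point of $\mathcal Z^*$ and are nonexpansive in $\|\cdot\|_P$. For every $\hat z$ with $\hat x\ge0$,*
$$\mathcal L(\bar x^{t,k},\hat y)-\mathcal L(\hat x,\bar y^{t,k})\le\|\hat z-z^{t,0}\|_P^2/(2k).$$

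Suppose $\eta=\sigma\le1/(2\|A\|)$, so that $\frac12\|z\|^2\le\eta\|z\|_P^2\le\frac32\|z\|^2$. For any $z^*\in\mathcal Z^*$, all iterates and averages after $z^{t,0}$ then lie within $\sqrt3\|z^{t,0}-z^*\|$ of $z^*$. With $d=\mathrm{dist}(z^{t,0})$ and $r=\|\bar z^{t,k}-z^{t,0}\|$, Lemma 1 gives
$$\mathrm{dist}(\bar z^{t,k})\le2d,\qquad r\le3d,\qquad\rho_r(\bar z^{t,k})\le\frac{3r}{\eta k}\le\frac{9d}{\eta k}.\tag{3}$$

We also need the familiar description of PDHG on a single singular mode (compare [1]).

**Lemma 2.** *Let $\eta=\sigma\le1/(2\|A\|)$, $z^*\in\mathcal Z^*$ and $B=\operatorname{supp}x^*$. Let $\hat u,\hat v$ be unit vectors such that $\hat u$ is supported on $B$, $A\hat u=\varsigma\hat v$ and $(A^\top\hat v)_B=\varsigma\hat u_B$, with $\varsigma>0$. Put $\theta=\arcsin(\eta\varsigma)$, and represent $z=z^*+(u\hat u,v\hat v)$ by $\zeta=u+\mathrm ie^{-\mathrm i\theta}v$. Then*
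$$\tfrac12(u^2+v^2)\le|\zeta|^2\le\tfrac32(u^2+v^2).$$
*Suppose that throughout a disc $|\zeta|\le\varrho$ we have $x\ge0$, and $s\ge0$ outside $B$. On this disc, $T$ multiplies $\zeta$ by $\omega=e^{-\mathrm i\theta}\cos\theta$, and a period of length $k$ multiplies it by*
$$\gamma_k=\frac1k\sum_{j=1}^k\omega^j=-\mathrm i\,\frac{\cot\theta}k\,(1-\omega^k).$$

*Proof.* We have $|\zeta|^2=u^2+v^2+2uv\sin\theta$ and $\sin\theta\le\frac12$. Outside $B$ the projection returns zero. Without the projection on $B$, the update is $u^+=u+v\sin\theta$ and $v^+=v-(2u^+-u)\sin\theta$, which is $\zeta^+=\omega\zeta$. This point lies in the disc, so the projection does not act on $B$. Finally, $\omega/(1-\omega)=-\mathrm i\cot\theta$. ∎

## 3 The complexity of restarted PDHG for optimal transport

Call $z$ *$\epsilon$-accurate* if $\mathrm{dist}(z)\le\epsilon H\sqrt N$. As shown below, some optimal solution has norm $O(H\sqrt N)$, so this is a relative accuracy.

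**Theorem 1.** *Fix $\beta\in(0,1)$ and let $0<\epsilon\le1/100$. Run restarted PDHG on (1) with the gap restart, $\eta=\sigma=1/(2\sqrt N)$ and $\|z^{0,0}\|\le H\sqrt N$.*

*(i) For all rational data, it outputs an $\epsilon$-accurate point within $O_\beta\big(N^{1.5}(H/\Delta+\log\frac1\epsilon)\big)$ iterations.*

*(ii) For every even $m=n\ge n_0(\beta)$ and every $\Gamma\ge200$, there are an instance with $H/\Delta\le\Gamma$ and such an initial point for which it needs $\Omega_\beta\big(N^{1.5}(\Gamma+\log\frac1\epsilon)\big)$ iterations.*

Part (ii) is proved in Section 4. Part (i) is a case of a more general bound.

**Theorem 2.** *Let $A\ne0$ be totally unimodular with $N$ rows, let $b,c$ be integral, and suppose $\mathcal Z^*\neq\emptyset$. Use the gap restart with $\eta=\sigma\le1/(2\|A\|)$, and put $D=\mathrm{dist}(z^{0,0})$. For $\epsilon\in(0,1)$, a restart point with $\mathrm{dist}(z^{t,0})\le\epsilon(D+\sqrt N)$ is reached within*
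$$O_\beta\Big(\eta^{-1}\big(\sqrt N\,D+N\log\tfrac2\epsilon\big)\Big)\quad\text{iterations.}$$

**Remark 1.** From the origin, $D\le2N^{1.5}H$ [6, proof of Lemma 6]. Theorem 2 thus replaces Hinder's factor $N^{2.5}H$ by $N^2H$ and separates it from $\log\frac1\epsilon$. Proposition 2 shows that $N^2H$ is optimal.

We prove both upper bounds from the following error bound. Set $\nu=\sqrt{N+1}$.

**Lemma 3.** *Let $A,b,c$ be as in Theorem 2. For $z=(x,y)$ with $x\ge0$ and any $w\ge0$, put $d=\mathrm{dist}(z)$ and $E=\|(Ax-b,\,s-w)\|$. Then*
$$d\le\nu\big(w^\top x+(d+3\nu)E\big).$$

*Proof.* We use the conformal decomposition theorem ([14]; see also [4, Section 3]). If $M$ is totally unimodular, every vector in $\ker M$ is a positive combination of at most $\dim\ker M$ nonzero $\{0,\pm1\}$-vectors in $\ker M$. Each of these has at most $\operatorname{rank}M+1$ nonzero entries, and each such entry has the sign of the corresponding entry of the decomposed vector.

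Let $x^*$ and $y^*$ be the primal and dual optimal solutions nearest to $x$ and $y$, and let $s^*=c-A^\top y^*$.

*Primal part.* With $M=[A,-I]$, write $(x-x^*,Ax-b)=\sum_k\alpha_k(u_k,Au_k)$, where $\|u_k\|\le\nu$. The terms with $Au_k\ne0$ have total weight at most $\|Ax-b\|_1\le\nu E$.

A negative entry of $u_k$ can occur only where $x^*>0$, hence only where $s^*=0$. So $s^{*\top}u_k\ge0$ for all $k$. If $Au_k=0$, a short move from $x^*$ along $u_k$ is feasible and approaches $x$. It therefore leaves the optimal set, and integrality gives $s^{*\top}u_k=c^\top u_k\ge1$. These terms have total weight at most $s^{*\top}(x-x^*)=s^{*\top}x$. Hence
$$\|x-x^*\|\le\nu\,(s^{*\top}x+\nu E).\tag{4}$$

*Dual part.* With $M=[A^\top,-I]$, write $(y-y^*,s^*-s)=\sum_k\alpha_k(v_k,A^\top v_k)$. There are at most $N$ terms, and $\|v_k\|\le\nu$. Call $k$ *blocked* if some index $e$ has $s_e^*=0$ and $(A^\top v_k)_e=1$. The terms blocked at such an $e$ have total weight $-s_e\le|s_e-w_e|$. At most $N$ indices account for all blocked terms, so their total weight is at most $\nu E$.

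If $k$ is not blocked, a short move from $y^*$ along $v_k$ is feasible and approaches $y$. Thus $x^{*\top}A^\top v_k=b^\top v_k\le-1$. We can therefore choose $0\le\xi^k\le x^*$, supported where $A^\top v_k=-1$, with entries summing to one. Let $\xi$ be the entrywise maximum of these vectors, or zero if there are none. Then $0\le\xi\le x^*$ and $\|\xi\|^2\le N$.

On the support of $\xi$ we have $s_e^*=0$, so $s_e$ is the total weight of the terms with $(A^\top v_k)_e=-1$. The unblocked terms therefore have total weight at most $\xi^\top s\le w^\top x^*+\nu E$. Hence
$$\|y-y^*\|\le\nu\,(w^\top x^*+2\nu E).\tag{5}$$

Finally, $s=s^*-A^\top(y-y^*)$ gives
$$s^{*\top}x+w^\top x^*=w^\top x+(s-w)^\top(x-x^*)+(Ax-b)^\top(y-y^*)\le w^\top x+dE.$$
Adding (4) and (5) proves the lemma. ∎

*Proof of Theorem 2.* Let $d_t=\mathrm{dist}(z^{t,0})\le2D$. For $t\ge1$, let $\rho^t$ be the normalized gap of $z^{t,0}$ at radius $\|z^{t,0}-z^{t-1,0}\|$. By (2), (3), Lemma 3 and the restart condition,
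$$\rho^1\le\frac{9D}\eta,\qquad\rho^{t+1}\le\beta\rho^t,\qquad\tau^t\le1+\frac{9d_t}{\eta\beta\rho^t},\qquad d_t\le\nu(5d_{t-1}+3\nu)\rho^t.\tag{6}$$
Let $t_0\ge1$ be the first index with $\rho^{t_0}\le1/(10\nu)$.

For $1\le t<t_0$ we have $\tau^t\le27D/(\eta\beta\rho^t)$, and the numbers $1/\rho^t$ sum to at most $10\nu/(1-\beta)$. These periods take $O_\beta(\nu D/\eta)$ iterations in total.

For $t\ge t_0$, (6) gives $d_t\le\frac12d_{t-1}+\nu\beta^{t-t_0}$. Consequently
$$d_t=O_\beta\Big((D+\nu)\big(\tfrac{1+\beta}2\big)^{t-t_0}\Big)\qquad(t\ge t_0-1),$$
and $O_\beta(\log\frac2\epsilon)$ further periods suffice. By (6), their lengths satisfy $\tau^t\le1+9\nu(5d_{t-1}+3\nu)/(\eta\beta)$. Summing, with $\sum_{t\ge t_0}d_{t-1}=O_\beta(D+\nu)$ and $\eta\le1$, proves the theorem. ∎

*Proof of Theorem 1(i).* Shift an optimal dual pair $(p,q)$ so that $\max_jq_j=0$. Replace each $p_i$ by $\min_j(C_{ij}-q_j)$, and then each $q_j$ by $\min_i(C_{ij}-p_i)$. The pair stays optimal and now has entries in $[-H,H]$. Also $\|x^*\|\le\|f\|\le H\sqrt m$. Thus some optimal solution has norm at most $H\sqrt{2N}$, and $D+\sqrt N\le4H\sqrt N$. Apply Theorem 2 with $\epsilon/4$. ∎

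**Remark 2.** Suppose instead that every period has the preset length $\lceil144\nu^2/\eta\rceil$, which is $O(N^{1.5})$ for the step-size of Theorem 1. By (2), (3) and Lemma 3, each period halves the distance once it is at most $\nu\Delta$. So a preset schedule attains the local rate $O(N^{1.5}\log\frac1\epsilon)$.

## 4 Lower bounds

In the OT instances of this section, $m=n$.

### 4.1 Local convergence

**Definition 1.** A *scheduled method with $k$ products* is a fixed finite program with inputs $x^0,c\in\mathbb R^{n^2}$ and $y^0,b\in\mathbb R^{2n}$. Each instruction creates a vector from earlier ones in one of three ways:

- a linear combination with preset real coefficients;
- a product with $A$ or $A^\top$, with at most $k$ products with $A$ in total;
- the entrywise positive part of a vector in $\mathbb R^{n^2}$.

Two of the vectors form the output. We require consistency: when started at an optimal solution $z^*$ of any instance, the program returns $z^*$, and the argument of every positive part is positive where $x^*>0$ and negative where $s^*>0$.

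The coefficients may depend on $n$ and on the target accuracy, and they need not obey any stability condition. The definition covers PDHG and extragradient with arbitrary preset positive step-sizes, primal weights, momentum, anchoring and restarts.

It also covers Douglas–Rachford splitting between the marginal constraints and nonnegativity, as in [12], with $O(1)$ products per iteration. Indeed, $AA^\top$ has only the eigenvalues $0,n,2n$, so its pseudoinverse is a quadratic polynomial in it. The definition excludes coefficients computed from the iterates, and other projections such as those onto simplices.

**Theorem 3.** *There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le k\le2^{c_0n}$. For every scheduled method with $k$ products, there is an instance of (1) with $H/\Delta\le n$, and there are non-optimal points $z^0$ arbitrarily close to a strictly complementary solution, such that*
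$$\mathrm{dist}(z^{\rm out})\ge\frac12\exp\Big(-C_0\,\frac k{n^{1.5}}\,\log\Big(2+\frac k{n^{1.75}}\Big)\Big)\,\mathrm{dist}(z^0).$$

**Remark 3.** To guarantee a local contraction by $\epsilon\le1/4$, a scheduled method therefore needs $\Omega(n^{1.5}\log\frac1\epsilon)$ products whenever $\log\frac1\epsilon\le n^{1/4}$. This matches Remark 2. For larger $\log\frac1\epsilon$, up to $2^{c_0n/2}$, only a factor $\log\log\frac1\epsilon$ is lost. The restriction to preset coefficients matters, since conjugate gradients solve a linear system of order $N$ in at most $N$ steps.

The proof first reduces a method to a polynomial, and then finds a graph eigenvalue at which that polynomial is large.

Regard $B\subseteq[n]\times[n]$ as a bipartite graph between rows and columns, and assume it has no isolated vertex. Define the instance $\mathcal I_B$ by
$$x^*=\mathbf 1_B,\qquad b=Ax^*,\qquad c=\mathbf 1-\mathbf 1_B.$$
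Then $(x^*,0)$ is a strictly complementary solution, and $H\le n$. The matrix $L_B=A_BA_B^\top$ becomes the Laplacian of $B$ when the signs of the column coordinates are flipped. Call $v=(p,q)$ *balanced* if $\sum_ip_i=\sum_jq_j=0$. A balanced vector satisfies $AA^\top v=nv$.

**Lemma 4.** *Let $n\ge2$. Every scheduled method with $k$ products has a polynomial $Q$ of degree at most $k$, with $Q(0)=1$, and the following property. If $v$ is balanced and $L_Bv=\lambda v$, then for all small $t>0$ the dual output on $\mathcal I_B$ from $(x^*,tv)$ is $tQ(\lambda)v$.*

*Proof.* Split $A^\top v=a+a'$, with $a$ supported on $B$ and $a'$ outside $B$. Then $Aa=\lambda v$ and $Aa'=(n-\lambda)v$.

Compare the run from $(x^*,tv)$ with the run from $(x^*,0)$. We claim that corresponding vectors differ by $t(Q_1(\lambda)a+Q_2(\lambda)a')$ or by $tQ_3(\lambda)v$, with polynomials that depend only on the program. Linear combinations and products preserve this form, and only a product with $A$ can raise the degree, by one. For small $t$, consistency implies that a positive part keeps the $a$-term and deletes the $a'$-term. This proves the claim and defines $Q$.

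Now let $B$ be the diagonal and $v=(p,-p)$, where $p\ne0$ sums to zero. Then $\lambda=0$, and $(x^*,tv)$ is optimal for small $t$. Consistency gives $Q(0)=1$. ∎

**Lemma 5.** *Let $0<\theta\le\frac14$ and $\lambda=2-2\cos\theta$, and let $J\ge1$ be an integer. Some tree with at most $9J/\theta$ vertices has a Laplacian eigenvalue within $(3/4)^J\theta^{5/2}$ of $\lambda$.*

*Proof.* We build a path $0,1,\dots,\ell$ with $d_j$ leaves attached to vertex $j$, together with an approximate eigenvector. Give vertex $j$ the value $v_j$ and its leaves the value $v_j/(1-\lambda)$. The eigenvalue equation then holds at these leaves. At $j<\ell$ it reads
$$v_{j+1}=\Big(2\cos\theta-\frac{d_j\lambda}{1-\lambda}\Big)v_j-v_{j-1},\qquad v_{-1}=v_0.$$
Define $v$ by this recurrence, with $v_0=\cos(\theta/2)$. Put
$$w_j=\frac{v_j\cos\theta-v_{j-1}}{\sin\theta},\qquad\xi_j=v_j+\mathrm iw_j,\qquad\kappa=\frac{2\tan(\theta/2)}{1-\lambda}\in[\theta,\tfrac13].$$
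The recurrence becomes
$$\xi_0=e^{-\mathrm i\theta/2},\qquad\xi_{j+1}=e^{-\mathrm i\theta}\big(v_j+\mathrm i(w_j-d_j\kappa v_j)\big).$$

Take $d_j=0$ until $w_j/v_j\in[1,2]$. Meanwhile $\xi_j$ rotates by $\theta$ per step. The target arc has length $\arctan2-\pi/4>\theta$ and repeats with period $\pi$, so it is reached within $\lceil\pi/\theta\rceil$ vertices. At that vertex attach $d_j=\lfloor w_j/(\kappa v_j)\rfloor\le2/\theta$ leaves. Then
$$|\xi_{j+1}|^2\le(1+\kappa^2)v_j^2\le\tfrac59|\xi_j|^2\le(\tfrac34)^2|\xi_j|^2.$$

Do this $J$ times. Within $\lceil\pi/\theta\rceil$ further vertices, all without leaves, we reach a vertex $\ell$ at which $\arg(e^{-\mathrm i\theta/2}\xi_\ell)$ is within $\theta/2$ of $\pi\mathbb Z$. End the path there. The tree has at most $(J+1)\lceil\pi/\theta\rceil+2J/\theta\le9J/\theta$ vertices.

The eigenvalue equation can fail only at $\ell$. With $v_{\ell+1}$ given by the recurrence, the residual there has size
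$$|v_{\ell+1}-v_\ell|=2\sin(\theta/2)\,|\mathrm{Im}(e^{-\mathrm i\theta/2}\xi_\ell)|\le\tfrac12\theta^2(3/4)^J.$$
No leaves are attached while $(j+\frac12)\theta\le1$. There are at least $7/(8\theta)$ such indices, and at each of them $v_j=\cos((j+\frac12)\theta)\ge\cos1$. Hence $\|v\|\ge1/(2\sqrt\theta)$. Since the Laplacian is symmetric, dividing the residual by $\|v\|$ bounds the distance from $\lambda$ to its spectrum. ∎

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $1\le j\le n/54000$ be an integer, and put*
$$\lambda_0=(9000j/n)^2,\qquad\delta=C_1(4/5)^jn^{-5/2}.$$
*Every $\lambda\in[\lambda_0,n/2]$ is within $\delta$ of an eigenvalue of some $L_B$ that has a balanced eigenvector.*

*Proof.* The Laplacian eigenvalues of the path on 200 vertices start at $0$, go beyond $1$, and have gaps at most $\pi/100$. So $\lambda=h+\mu+\lambda'$, where $h=\lfloor\lambda-\lambda_0\rfloor$, $\mu$ is one of these eigenvalues, and $\lambda_0\le\lambda'\le\lambda_0+\pi/100$. As $\lambda_0\le1/36$, we can write $\lambda'=2-2\cos\theta$ with $9000j/n\le\theta\le\frac14$.

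Apply Lemma 5 with $J=\lfloor n\theta/9000\rfloor\ge j$. The tree has at most $n/1000$ vertices. For a suitable $C_1$, its eigenvalue differs from $\lambda'$ by at most
$$(3/4)^J\big(9000(J+1)/n\big)^{5/2}\le\delta.$$
Laplacian eigenvalues add under Cartesian products. The product of this tree with the 200-vertex path is thus a connected bipartite graph, on at most $n/5$ vertices, with an eigenvalue $\lambda''$ within $\delta$ of $\lambda'+\mu$.

Place two disjoint, identically oriented copies of this graph in $[n]\times[n]$. Let $v$ be the eigenvector, with column signs flipped, on the first copy. Let it be the negative of that on the second copy, and zero elsewhere. Then $v$ is balanced.

At least $3n/5\ge h$ rows, and at least $3n/5$ columns, are unused. Join $h$ unused rows to all columns of both copies, and $h$ unused columns to all rows of both copies. Also join all unused rows to all unused columns. Each vertex of the copies gains $h$ neighbors with value zero. At every other vertex, the values of the neighbors sum to zero. The resulting graph $B$ has no isolated vertex, and $L_Bv=(\lambda''+h)v$. ∎

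*Proof of Theorem 3.* Let $j$ be the least positive integer for which the $\delta$ of Lemma 6 satisfies $32k^2\delta\le n$. Then $j=O(\log(2+k/n^{1.75}))$, so $j\le n/54000$ for suitable $c_0$ and $n_0$.

Take $Q$ from Lemma 4, and let $S$ be the maximum of $|Q|$ on $I=[\lambda_0,n/2]$. We use two classical inequalities [13]. Since $Q(0)=1$, the extremal property of Chebyshev polynomials gives
$$S\ge\Big(\frac{1-\sqrt{2\lambda_0/n}}{1+\sqrt{2\lambda_0/n}}\Big)^k\ge\exp\big(-O(kj/n^{1.5})\big).$$
Markov's inequality gives $|Q'|\le2k^2S/|I|\le8k^2S/n$ on $I$.

Apply Lemma 6 to a point of $[\lambda_0+\delta,\,n/2-\delta]$ within $\delta$ of a maximizer of $|Q|$. We obtain $B$ and a balanced eigenvector $v$ whose eigenvalue $\lambda\in I$ is within $2\delta$ of the maximizer. Hence $|Q(\lambda)|\ge(1-16k^2\delta/n)S\ge S/2$.

Every dual optimal solution of $\mathcal I_B$ lies in $\ker A_B^\top=\ker L_B$, which is orthogonal to $v$. So $z^0=(x^*,tv)$ has distance $t\|v\|$ from $\mathcal Z^*$. For small $t$, the output has distance at least $t|Q(\lambda)|\,\|v\|$. ∎

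The gap restart is adaptive, so it needs a separate argument.

**Proposition 1.** *For $n\ge n_0(\beta)$, the method of Theorem 1 needs $\Omega_\beta(n^{1.5}\log\frac1\epsilon)$ iterations on an instance with $H/\Delta=2$, from an initial point of norm at most $H\sqrt N$.*

*Proof.* Let $B$ consist of the cells $(i,i)$ and $(i,i+1)$, and consider $\mathcal I_B$. The graph $B$ is a path on $2n$ vertices. The matrix $A_B$ has the singular value $\varsigma=2\sin\frac\pi{4n}$, whose unit singular vectors are sampled sines and cosines, up to signs, with entries at most $n^{-1/2}$ in absolute value.

Lemma 2 therefore applies with $\varrho=\sqrt n/8$ and $\theta=\Theta(n^{-1.5})$. Start from $(u,v)=(0,\sqrt n/8)$. On the disc, $\mathrm{dist}(z)=\sqrt{u^2+v^2}\le\sqrt n/5$, so all radii used by the restart rule are at most $2\sqrt n/5$.

For these radii $\rho_r(z)=\varsigma\,\mathrm{dist}(z)$. For the upper bound in (2), take $w=0$ on $B$ and $w=s$ elsewhere. For the lower bound, move a distance $r$ along $(v\hat u,-u\hat v)$, which keeps $\hat x\ge0$. Each period after the first thus ends as soon as the distance has dropped by the factor $\beta$.

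Consider a period of length $k$. If $k\theta\le1$, then
$$|\gamma_k|\ge\cos^k\theta\,\cos(k\theta)\ge e^{-2k\theta}.$$
If $k\theta>1$, the period did not end at step $k-1$, so $|\gamma_{k-1}|\ge\beta/2$. Moreover, $|\gamma_k-\gamma_{k-1}|\le2/k\le2\theta\le\beta/4$ for large $n$. Hence $|\gamma_k|\ge\beta/4\ge(\beta/4)^{k\theta}$.

A restart point reached after $k$ iterations in total therefore has distance at least $\frac1{30}H\sqrt N\,e^{-O_\beta(k\theta)}$. Since $\epsilon\le1/100$, the claim follows. ∎

### 4.2 Global complexity with rational data

**Definition 2.** A *fixed-step method* chooses $\eta,\sigma>0$ with $\eta\sigma\|A\|^2\le1$ and maintains a set of points, initially $\{0\}$. In each iteration it selects a point $z$ in the convex hull of this set and adds $Tz$ and $2Tz-z$. It may output any point of the convex hull. All choices may use full knowledge of the instance.

This includes restarted PDHG from zero with any restart rule, and the Halpern and reflected variants of [11].

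**Theorem 4.** *For every even $n\ge4$ and every integer $K\ge100$, there is an instance of (1) with $H/\Delta=2K$ and a unique optimal plan on which every fixed-step method satisfies*
$$\mathrm{dist}(z^{\rm out})\ge\frac{H\sqrt N}{40}\qquad\text{after any}\quad k\le\frac{N^{1.5}}{240}\cdot\frac H\Delta\quad\text{iterations.}$$

The instance has two points that are almost fixed by $T$ and lie far from $\mathcal Z^*$. One traps methods with a small primal step, and the other traps methods with a small dual step.

**Lemma 7.** *For every $\tilde z$, the output $z$ of a fixed-step method after $k$ iterations satisfies*
$$\|z-\tilde z\|_P\le\|\tilde z\|_P+2k\|T\tilde z-\tilde z\|_P.$$

*Proof.* By Lemma 1, applying $T$ or $2T-I$ increases the $P$-distance to $\tilde z$ by at most $2\|T\tilde z-\tilde z\|_P$. Balls of a seminorm are convex, so induction gives the claim. ∎

*Proof of Theorem 4.* **The instance.** Write $n=2\ell$. Number the cells of the path $B$ by $e_{2i-1}=(i,i)$ and $e_{2i}=(i,i+1)$. Call $e_n=(\ell,\ell+1)$ the *bridge*, and call $(\ell,1)$ and $(n,\ell+1)$ the *closing cells*. Removing the bridge and adding the closing cells gives two cycles of $n$ cells each.

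The cost is $0$ on $B\setminus\{e_n\}$, $K$ on the bridge, $1$ on the closing cells, and $2K$ elsewhere. Let $x^*$ be $K$ on the diagonal, $1$ on the superdiagonal, and zero elsewhere. Set $b=Ax^*$. Then $H=2K$.

Put $\chi=(\mathbf 1_\ell,-\mathbf 1_\ell)$, $h=(\chi,-\chi)$ and $y^*=Kh/2$. Since $(A^\top h)_{ij}=\chi_i-\chi_j$, the slack of $y^*$ is $0$ on $B$, $1$ on the closing cells, and at least $K$ elsewhere. As $B$ is a spanning tree,
$$\mathcal Z^*=\{x^*\}\times\big(y^*+\mathbb R(\mathbf 1_n,-\mathbf 1_n)\big).$$

Let $\mu=\min\{\eta,\sigma\}\le N^{-1/2}$ and $\Lambda=K\sqrt{n/\mu}$. We will find $\tilde z$ such that, for all $z^*\in\mathcal Z^*$,
$$\|T\tilde z-\tilde z\|_P=\sqrt{2\mu/n},\qquad\|\tilde z\|_P\le1.25\Lambda,\qquad\|z^*-\tilde z\|_P\ge1.4\Lambda.\tag{7}$$

**Case $\eta\le\sigma$.** Let $G$ be $-1$ on the diagonal, $+1$ on the other cells of the two cycles, and zero elsewhere. Then $AG=0$ and $\|G\|^2=2n$. Solving along the path gives $v$ with $(A^\top v)_B=-G_B/n$ and $\|v\|_\infty\le2$. Take
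$$\tilde z=\big(x^*+(K-1)G,\ y^*+v\big).$$

Its slack $\tilde s$ equals $G/n$ on $B$. On each cycle, $\sum_eG_e\tilde s_e=\sum_eG_ec_e=1$, so $\tilde s=G/n$ on the closing cells too. Elsewhere $\tilde s\ge K-4>0$. It follows that $T\tilde z-\tilde z=(-\eta G/n,\,0)$, which has the stated seminorm.

Next, $\tilde y^\top A\tilde x=c^\top\tilde x-G^\top\tilde x/n\le3K$, and $\eta\le1$. Therefore
$$\eta\|\tilde z\|_P^2\le(nK^2+n+1)+\tfrac n2(K+4)^2+6K\le1.25^2\,nK^2.$$
Because $AG=0$, the cross term in $\|z^*-\tilde z\|_P^2$ vanishes, and
$$\eta\|z^*-\tilde z\|_P^2\ge2n(K-1)^2\ge1.4^2\,nK^2.$$

**Case $\sigma<\eta$.** Let $U$ be supported on $B$, with $U_{e_j}=(-1)^{j+1}\min\{j,2n-j\}/n$. Adding consecutive entries gives $AU=-h/n$. Take
$$\tilde z=(x^*+U,\ -y^*).$$

Then $\tilde x\ge0$ is supported on $B\setminus\{e_n\}$. The slack $\tilde s$ vanishes there and is nonnegative elsewhere. Hence $T\tilde z-\tilde z=(0,\,\sigma h/n)$, which has the stated seminorm. Since $\tilde y^\top A\tilde x=0$,
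$$\sigma\|\tilde z\|_P^2\le n(K+1)^2+n+\tfrac n2K^2\le1.25^2\,nK^2.$$
Also $z^*-\tilde z=(-U,\ Kh+t(\mathbf 1,-\mathbf 1))$ for some $t$, and $h\perp(\mathbf 1,-\mathbf 1)$. The cross term equals $4K\ge0$, so $\sigma\|z^*-\tilde z\|_P^2\ge2nK^2$. This proves (7).

**Conclusion.** The assumption on $k$ implies $k\le nK/(60\mu)$, hence $2k\sqrt{2\mu/n}\le0.05\Lambda$. By Lemma 7 and (7), $\|z^{\rm out}-z^*\|_P\ge0.1\Lambda$ for all $z^*\in\mathcal Z^*$. Since $\|z\|_P^2\le2\|z\|^2/\mu$, we get $\mathrm{dist}(z^{\rm out})\ge0.1K\sqrt{n/2}=H\sqrt N/40$. ∎

*Proof of Theorem 1(ii).* If $\Gamma\ge\log\frac1\epsilon$, use Theorem 4 with $K=\lfloor\Gamma/2\rfloor$. Otherwise use Proposition 1. ∎

The same lemma settles the totally unimodular case.

**Proposition 2.** *For $N=3\ell$ and every integer $H\ge1$, there is a totally unimodular LP with $N$ rows and integer data bounded by $H$ on which every fixed-step method with $\eta=\sigma$ satisfies $\mathrm{dist}(z^{\rm out})\ge\ell^{1.5}H/4$ for all $k\le N^2H/(72\eta)$.*

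*Proof.* Send one unit of flow from node $1$ to node $N$ along a directed path. Column $j$ of $A$ has $-1$ in row $j$ and $+1$ in row $j+1$. Arcs $\ell\le j\le2\ell$ cost $H$, and the other arcs cost zero. Put
$$h=(-\mathbf 1_\ell,\mathbf 0_\ell,\mathbf 1_\ell),\qquad\hat h=(0,h),\qquad\tilde x_j=[1-\min\{j,N-j\}/\ell]^+.$$
Then $b-A\tilde x=h/\ell$. For every $M\ge0$, the point $\tilde z=(\tilde x,-Mh)$ has a nonnegative slack complementary to $\tilde x$. Thus $T\tilde z-\tilde z=\eta\hat h/\ell$, where $\|\hat h\|_P^2=2\ell/\eta$.

Letting $M\to\infty$ in Lemma 7 gives $\langle z^{\rm out},\hat h\rangle_P\le4k\le\ell^2H/(2\eta)$. Every optimal solution has $h^\top y^*=\ell(\ell+1)H$, so $\langle z^*,\hat h\rangle_P\ge\ell^2H/\eta$. The Cauchy–Schwarz inequality and $\|z\|_P^2\le2\|z\|^2/\eta$ finish the proof. ∎

## 5 Restarts on the KKT error

The rule analyzed in [10] restarts when $\mathrm{KKT}(\bar z^{t,k})\le\beta\,\mathrm{KKT}(z^{t,0})$, where
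$$\mathrm{KKT}(z)=\big\|\big(Ax-b,\ [-s]^+,\ (c^\top x-b^\top y)/R\big)\big\|,\qquad R=2\|z^{0,0}-z^*\|+2\|z^*\|.$$
We take $z^*$ to be the optimal solution of least norm. Theorem 4 applies to this rule. The next result explains why Theorem 1 uses a different one.

**Theorem 5.**

*(i) With rational data and the step-size and initialization of Theorem 1, every period of the KKT rule has length $O(\beta^{-1}N^{1.5}H/\Delta)$.*

*(ii) Let $m=n=2$ and $\eta=\sigma=\sin(\pi/9)/\sqrt2<1/(2\sqrt N)$. There are arbitrarily small $\beta>0$ such that the following holds for every large integer $M$. Some instance with $H=1$ and $\Delta=1/M$ has a run with $\|z^{0,0}\|\le H\sqrt N$ in which all iterates have the optimal support, yet every fourth period has length $\Theta_\beta(M)$. Its restart points need $\Omega_\beta\big(\frac M{\log M}\log\frac1\epsilon\big)$ iterations to reduce the distance by a factor $\epsilon$.*

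**Remark 4.** Part (ii) contradicts the eventual bound $\tau^t\le16N^{1.5}/\beta$ stated in [10, Section 4.1]. The reason is that the KKT error detects a positive slack on the optimal support only through the gap term, which is small when the cell carries little mass. The example concerns the analyzed algorithm. The PDOT software has additional restart conditions.

*Proof.* (i) All iterates have norm at most $R=O(H\sqrt N)$. In the notation of Lemma 3,
$$|c^\top x-b^\top y-w^\top x|=|x^\top(s-w)+y^\top(Ax-b)|\le RE.$$
Taking $w=[s]^+$ in Lemma 3, and using $d\le2R$, gives $\mathrm{dist}(z)\le\nu(4R+3\nu)\,\mathrm{KKT}(z)$. Taking the minimizer in (2) gives $\mathrm{KKT}(z)\le2\rho_r(z)$ for $r\le2R$. By (3), $\tau^t\le1+18\nu(4R+3\nu)/(\eta\beta)$.

(ii) In integer units, let $f=g=(M-1,1)$, with cost $0$ on the diagonal and $M$ off it. Then $x^*=\mathrm{diag}(M-1,1)$ and $y^*=0$. Lemma 2 applies with $\hat u$ the indicator of cell $(2,2)$, $\hat v=(0,1,0,1)/\sqrt2$, $\theta=\pi/9$ and $\varrho=\frac12$. On this disc $\mathrm{dist}(z)=\sqrt{u^2+v^2}$ and $\mathrm{KKT}(z)=\sqrt2\,\phi(\zeta)$, where
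$$\phi(\zeta)^2=u^2+([v]^+)^2+v^2/R^2.$$

Let $\zeta_j=(-\mathrm i)^{j+1}e^{-\mathrm i\theta}$, with indices modulo four. For $j=0,1,2,3$, the coordinates $(u,v)$ of $\zeta_j$ are
$$(0,-1),\qquad(-\sec\theta,\tan\theta),\qquad(0,1),\qquad(\sec\theta,-\tan\theta).$$
Start at $a\zeta_0$ with $a\in[\frac14,\frac12]$, so that $R=2a+2\|x^*\|=\Theta(M)$.

If $9\mid k$, then $\omega^k$ is real, and a period of length $k$ maps the ray of $\zeta_j$ to the ray of $\zeta_{j+1}$. The restart condition is invariant under scaling of $\zeta$. Hence the period lengths repeat forever if the first four are multiples of nine. We choose $\beta$ and $a$ to arrange this.

*The period from $\zeta_3$.* For $k\le8$, the $u$-coordinate of $\gamma_k\zeta_3$ is a nonzero multiple of $\mathrm{Im}\,\omega^k\ne0$. At $k=9$ we have $\phi(\gamma_9\zeta_3)=O(1/R)$. So the length is nine if $\beta$ is below an absolute constant and $M$ is large.

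*The periods from $\zeta_0,\zeta_1,\zeta_2$.* Here the restart condition is $k\ge\ell_j\psi_{j,k}$, where
$$\ell_j=\frac{\cot\theta\;\phi(\zeta_{j+1})}{\beta\,\phi(\zeta_j)},\qquad\psi_{j,k}=\frac{\phi((1-\omega^k)\zeta_{j+1})}{\phi(\zeta_{j+1})}.$$
The function $u^2+([v]^+)^2$ vanishes only on the ray of $\zeta_0$. That ray misses the closed discs of radius $\cos\theta$ about $\zeta_1,\zeta_2,\zeta_3$. So $\psi_{j,k}$ is bounded below by a positive absolute constant. Also $\psi_{j,k}=1+O(\cos^k\theta)$ uniformly in $R\ge1$.

Thus a restart requires $k=\Omega(\ell_j)$, and for such $k$ we have $\ell_j\psi_{j,k}=\ell_j+o(1)$ as $\ell_j\to\infty$. If $\ell_j$ is large and lies in $9\mathbb Z-[0.2,0.8]$, the period therefore has length $\lceil\ell_j\rceil\in9\mathbb Z$.

As $M\to\infty$, $\beta\ell_1$ and $\beta\ell_2$ tend to
$$c_1=\frac{\cot\theta}{\sqrt{\sec^2\theta+\tan^2\theta}},\qquad c_2=\frac1{\sin\theta},$$
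both of which lie in $[2,3]$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $t$ with $c_1t$ and $c_2t$ within $0.1$ of $9\mathbb Z$. Take $1/\beta=t-0.2$. Then $\ell_1,\ell_2\in9\mathbb Z-[0.2,0.8]$ for all large $M$.

Finally, $\phi(\zeta_0)=1/R$, so $\ell_0=\Theta(R/\beta)$. As $a$ ranges over $[\frac14,\frac12]$, $\ell_0$ sweeps an interval of length at least $1/\beta\ge9$. Choose $a$ with $\ell_0\in9\mathbb Z-\frac12$.

The period lengths now cycle through $\Theta_\beta(M)$, $O_\beta(1)$, $O_\beta(1)$ and $9$. By Lemma 2, a period of length $k$ multiplies $|\zeta|$ by $\Theta(1/k)$. Each cycle thus takes $\Theta_\beta(M)$ iterations and multiplies the distance by $\Theta_\beta(1/M)$, which gives the stated bound. ∎

## References

1. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201 (2023).
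2. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529.
3. A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159 (2016).
4. R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.
5. B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5 (2012).
6. O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988.
7. S. Kang, H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449.
8. T. Liu, H. Lu, D. Ge. On finite identification in PDHG for linear programming. arXiv:2612.41255.
9. H. Lu, J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.
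10. H. Lu, J. Yang. PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. arXiv:2407.19689.
11. H. Lu, J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144.
12. V. V. Mai, J. Lindbäck, M. Johansson. A fast and accurate splitting method for optimal transport: analysis and implementation. *ICLR* (2022).
13. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
14. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
15. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
16. J. B. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.* 114/115 (1989).
17. Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043.
18. Z. Xiong, R. M. Freund. Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness. arXiv:2312.14774.
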